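# A Short Proof of Asymptotic Linearity for the Double-Index Propensity Score Estimator

Claude

*Autonomous unpublished manuscript*

**Summary.** We revisit the inverse probability weighting (IPW) estimator of Cheng, Chakrabortty, Ananthakrishnan and Cai (2020), whose weights are obtained by smoothing treatment over two fitted linear predictors, and give a short proof of its influence function expansion. Measured in bandwidths, the error in the fitted predictors has the same order as the sampling error of the smoother, so one linearization about the population smoother handles both. The proof needs neither empirical process theory nor a uniform convergence rate, and it removes one of the original smoothness conditions. It also keeps track of the boundary of the support, which the original derivation neglects. With the boundary neglected, our result is the published theorem. An example shows that the boundary term cannot always be dropped.

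## 1. Introduction

Observational studies often record more covariates than can be adjusted for nonparametrically. Cheng et al. (2020) reduce them to the linear predictors of a working propensity score (PS) model and a working outcome model, both fitted by adaptive LASSO. Kernel regression of treatment on these two indices gives the double-index propensity score (DiPS). Their Theorem 1 states that the resulting IPW estimator is asymptotically linear whether or not the working models are correct. Their conclusions about robustness and efficiency rest on it.

The original proof is long because it treats each source of error separately. It expands the normalizing constant, analyzes three V-statistics, imports a uniform convergence rate, and differentiates the fitted weights in the index coefficients. It then evaluates integrals of the kernel gradient anew for each pattern of model misspecification.

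We linearize the weights once, at the fitted indices and about the *expected* kernel sums. With this centering the main V-statistic has only one nonzero projection, and no smoothness of the data distribution enters the linearization. The influence function and the effect of fitting the indices then appear as the value and the gradient of a single function. One deterministic lemma identifies both, and the claims about correct working models follow by conditioning.

The individual tools are not new. The V-statistic projection is due to Hoeffding (1948), and we reprove the version in Lemma 8.4 of Newey and McFadden (1994), which Cheng et al. also use. Centering at the expected smoother is the device of Cattaneo and Jansson (2018) and Choi and Yang (2019). Expanding a kernel in a root-$n$ consistent argument is standard for generated regressors (Li and Wooldridge, 2002), and our formula for the index effect is of the type found by Hahn and Ridder (2013). Boundary bias is a classical phenomenon (Gasser and Müller, 1979). Hu, Follmann and Qin (2012) studied the outcome regression counterpart of DiPS. General treatments of generated covariates (Song, 2013; Escanciano, Jacho-Chávez and Lewbel, 2014; Mammen, Rothe and Schienle, 2016) go through expansions that are uniform over classes of functions, a step we avoid.

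Section 2 defines the estimator, Section 3 states the results, and Section 4 closes with some remarks. Appendix A lists the conditions and Appendix B contains the whole proof of the theorem. Appendices C and D give the boundary example and verify the oracle property of the first stage.

## 2. Method

### 2.1 Notation and Problem Setup

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(Y,T,X)$, with $T\in\{0,1\}$ and $X\in\mathbb R^p$. The law of $Z$ may change with $n$, and $\log p/\log n\to\nu\in[0,1)$. The target is $\Delta=EY^{(1)}-EY^{(0)}$. For $k=0,1$ we assume
$$
Y=Y^{(T)},\qquad P(T=k\mid X)\ge c,\qquad Y^{(k)}\perp\!\!\!\perp T\mid X. \tag{1}
$$
Throughout, $c$ and $C$ are positive constants that do not depend on $n$, $|\cdot|$ is the maximum norm, and $E_n$ is the sample average. We fix an arm $k$, omit it from the notation where possible, and put $A=I(T=k)$.

### 2.2 Working Models for Nuisance Functions

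The working models, with known links, are
$$
\mathcal M_\pi:\ P(T=1\mid X)=g_\pi(\alpha_0+\alpha^\top X),\qquad
\mathcal M_\mu:\ E(Y\mid X,T=k)=g_\mu(\beta_{0k}+\beta_k^\top X).
$$
Neither has to be correct. Let $\bar\alpha$ and $\bar\beta$ be the least false slopes, that is, the slopes in the unique maximizers of the expected log-likelihoods. Their supports $\mathcal A_\alpha$ and $\mathcal A_\beta$ are assumed to have fixed sizes.

As in Cheng et al., the adaptive LASSO estimates $\hat\alpha,\hat\beta$ enter only through their *oracle property*. This says that they vanish outside $\mathcal A_\alpha,\mathcal A_\beta$ with probability tending to one, and that
$$
n^{1/2}(\hat\alpha-\bar\alpha)_{\mathcal A_\alpha}=n^{-1/2}\sum_i\Psi_i+O_p(\rho_n),\qquad
n^{1/2}(\hat\beta-\bar\beta)_{\mathcal A_\beta}=n^{-1/2}\sum_i\Upsilon_i+O_p(\rho_n). \tag{2}
$$
Here $\rho_n\to0$, and $\Psi_i,\Upsilon_i$ are centered functions of $Z_i$ with bounded variances. For this property Cheng et al. refer to arguments of Zou and Zhang (2009) and Lu, Goldberg and Fine (2012). Appendix D proves it under explicit conditions.

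### 2.3 Double-Index Propensity Score and IPW Estimator

Let $\bar\theta=(\bar\alpha,\bar\beta)$ and $\hat\theta=(\hat\alpha,\hat\beta)$, both $p\times2$ matrices. Let $K_h(z)=h^{-2}K(z/h)$, where $K$ is a kernel of order $q>2$. Put
$$
\hat K_{ij}=K_h\{\hat\theta^\top(X_j-X_i)\},\qquad
\hat f_i=n^{-1}\sum_j\hat K_{ij},\qquad
\hat l_i=n^{-1}\sum_jA_j\hat K_{ij}.
$$
The DiPS of subject $i$ is $\hat l_i/\hat f_i$, so the weight is $\hat w_i=\hat f_i/\hat l_i$. The estimator for arm $k$ is
$$
\hat\mu=E_n(AY\hat w)/E_n(A\hat w),
$$
and $\hat\Delta$ is the estimator for arm 1 minus that for arm 0.

Let $S=\bar\theta^\top X$ have density $f$ and support $\mathcal S$, and define
$$
\pi(s)=E(A\mid S=s),\quad w=1/\pi,\quad l=\pi f,\quad m(s)=E(Y\mid S=s,A=1),\quad \bar\mu=E\{AYw(S)\}.
$$
At bandwidth $h$, the population versions of the kernel sums, the weight and the estimator are
$$
f_h(s)=EK_h(S-s),\quad l_h(s)=E\{AK_h(S-s)\},\quad w_h=\frac{f_h}{l_h},\quad
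\mu_h=\frac{E\{AYw_h(S)\}}{E\{Aw_h(S)\}}.
$$
Finally, $\mathcal B$ is the set of points of $\mathcal S$ within distance $2h$ of its boundary, and $\epsilon=P(S\in\mathcal B)$.

## 3. Asymptotic Robustness and Efficiency Properties

Let
$$
\varphi_i=\frac{A_iY_i}{\pi(S_i)}-\Big\{\frac{A_i}{\pi(S_i)}-1\Big\}m(S_i)-\bar\mu .
$$

**Theorem 1.** *In the setting of Section 2 and under the conditions of Appendix A, there are bounded deterministic vectors $u$ and $v$ such that*
$$
n^{1/2}(\hat\mu-\bar\mu)=n^{-1/2}\sum_{i=1}^n\big(\varphi_i+u^\top\Psi_i+v^\top\Upsilon_i\big)
+O_p\big(n^{1/2}h^q+n^{-1/2}h^{-2}+\rho_n\big)+\mathcal E_n, \tag{3}
$$
*where*
$$
\mathcal E_n=n^{1/2}(\mu_h-\bar\mu)+O_p(\epsilon^{1/2}),\qquad \mu_h-\bar\mu=O(h^q+h\epsilon).
$$
*Under $\mathcal M_\pi$ we have $v=0$. Under $\mathcal M_\pi\cap\mathcal M_\mu$ we also have $u=0$.*

*Proof sketch.* Put $R=A(Y-\mu_h)$ and $\tau=(nh^2)^{-1/2}$. Both $|\hat\theta-\bar\theta|/h$ and the sampling error of the kernel sums are $O_p(\tau)$. A first-order expansion gives
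$$
E_n(R\hat w)=E_n\psi_h(S)+\big\langle\hat\theta-\bar\theta,\ E\{X\nabla\psi_h(S)^\top\}\big\rangle+O_p(\tau^2)
$$
for an explicit function $\psi_h$, where $\langle M,N\rangle=\operatorname{tr}(M^\top N)$. Outside $\mathcal B$, $\psi_h$ is within $O(h^q)$ of $Aw(s)\{Y-m(s)\}+m(s)-\mu_h$, and the gradients agree to $O(h^{q-1})$. The value of this function gives $\varphi_i$, and its gradient gives $u$ and $v$. The full proof is in Appendix B.

Theorem 1 of Cheng et al. is (3) without $\rho_n$ and $\mathcal E_n$. The term $\rho_n$ is the $o_p(1)$ from (2), which appears in their proof but is not displayed in their statement. The term $\mathcal E_n$ is absent because they Taylor expand over the whole kernel window at every point, and so treat $\mathcal B$ as empty. Under that convention $\epsilon=0$, our condition (v) says nothing, and $\mathcal E_n=O(n^{1/2}h^q)$. Thus (3) is their result, with their remainder.

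A compact support always has a boundary, so it is useful to state the conclusion without the convention.

**Corollary 1.** *If, in addition, $\mu_h-\bar\mu=O(h^q)$, then*
$$
n^{1/2}(\hat\mu-\bar\mu)=n^{-1/2}\sum_{i=1}^n\big(\varphi_i+u^\top\Psi_i+v^\top\Upsilon_i\big)
+O_p\big(n^{1/2}h^q+n^{-1/2}h^{-2}\big)+o_p(1).
$$

This follows from (3) because $\epsilon\to0$. By (5) below, the hypothesis holds if $\sup_{\mathcal S}|w_h-w|=O(h^q)$, which is the bias rate asserted in Lemma 2 of Cheng et al. For example, it holds if $\pi$ is constant near the boundary. It also holds if $m=\bar\mu$ there.

### 3.1 Robustness

Under $\mathcal M_\pi$ we have $E(A\mid X)=\pi(S)$, and under $\mathcal M_\mu$ we have $E(Y\mid X,A=1)=m(S)$. In either case (1) gives $\bar\mu=EY^{(k)}$. Take $h=n^{-a}$ with $1/(2q)<a<1/4$. Theorem 1 then shows that $\hat\Delta$ is consistent under $\mathcal M_\pi\cup\mathcal M_\mu$, and root-$n$ consistent if Corollary 1 applies to both arms.

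Some restriction on the boundary bias is necessary. If the smoothness conditions of Cheng et al. are read as holding on the support, their statement is false without it.

**Proposition 1.** *There are a distribution in $\mathcal M_\pi\cap\mathcal M_\mu$ and a kernel of order $4$, satisfying both our conditions and those of Cheng et al. so read, for which $h=n^{-1/6}$ gives $n^{1/2}(\hat\Delta-\Delta)\to\infty$ in probability.*

### 3.2 Efficiency

Under $\mathcal M_\pi\cap\mathcal M_\mu$, the summand in (3) reduces to $\varphi_i$, the efficient influence function of Robins, Rotnitzky and Zhao (1994). Under $\mathcal M_\pi$ alone, the score for $\alpha$ is $U=X(A-\pi)\,\partial_1\pi/\{\pi(1-\pi)\}$, with all functions evaluated at $S$. Since $\varphi=Aw(Y-m)+m-\bar\mu$ and $E(U\mid X)=0$,
$$
E(\varphi U)=E\{XA(Y-m)\,\partial_1\pi/\pi^2\}=-E\{XA(Y-m)\,\partial_1w\}.
$$
By (12) below, this says that $u=-E(\varphi U_{\mathcal A_\alpha})$. This is the identity behind the projection formula in Theorem 2 of Cheng et al.

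## 4. Discussion

The original proof assumes that conditional means of $X$ and $XY$ given $S$ are differentiable. We do not need this, because we never integrate by parts against those functions. We also bound the quadratic error on average over the sample, which avoids the logarithmic factor that a uniform rate introduces.

Proposition 1 is an asymptotic statement and says little about moderate samples. It suggests studying DiPS with a boundary-corrected smoother, which we have not done here.

## Appendix A: Regularity Conditions

(i) $K$ has a Lipschitz gradient and compact support, which we scale to lie in $[-1,1]^2$. It integrates to one, and its moments of orders $1,\dots,q-1$ vanish.

(ii) $|X|\le C$ and $EY^2\le C$.

(iii) On $\mathcal S$ we have $f\ge c$, and $f,\pi,m$ agree there with $C^q$ functions on $\mathbb R^2$ whose derivatives of orders $0,\dots,q$ are bounded by $C$.

(iv) $h\to0$ and $nh^2/\log n\to\infty$.

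(v) $l_h\ge c$ on $\mathcal B$, and $\epsilon\le Ch$.

Conditions (i)–(iii) are conditions (i)–(vi) of Cheng et al. together with their second moment assumption. Condition (iv) says that the rate in their Lemma 2 tends to zero. Condition (v) concerns only the boundary strip: the denominator of the weights must not degenerate there, and the strip must be thin, as it is for a fixed convex support. Their condition (vii) is not needed, and their conditions (viii)–(x) serve only the first stage.

## Appendix B: Derivation of Theorem 1

We work on the event that $\hat\alpha$ and $\hat\beta$ vanish outside $\mathcal A_\alpha$ and $\mathcal A_\beta$, and discard the coordinates of $X$ outside the union of these sets. Then $X$ has bounded dimension, and $\delta=\hat\theta-\bar\theta=O_p(n^{-1/2})$ by (2). We take $n$ large, write $\tau=(nh^2)^{-1/2}$, and use freely that $\int|K_h|+h\int|\nabla K_h|\le C$.

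We also use Bernstein's inequality. The mean of $N$ independent centered variables, bounded by $M$ and with variances at most $\sigma^2$, exceeds $x$ in absolute value with probability at most $2\exp\{-Nx^2/(2\sigma^2+2Mx/3)\}$.

### Supporting Lemmas

**Lemma 1.** *Let $H_{ij}=H(Z_i,Z_j)$, where $H$ may depend on $n$. Put $\sigma^2=EH_{12}^2$, $H^{(1)}(z)=EH(z,Z)$ and $H^{(2)}(z)=EH(Z,z)$. Then*
$$
n^{-2}\sum_{i,j}H_{ij}=E_n\{H^{(1)}+H^{(2)}\}-EH_{12}+O_p\{n^{-1}(\sigma+E|H_{11}|)\}.
$$
*In particular, if $H_{11}=0$, the left side is $EH_{12}+O_p(n^{-1/2}\sigma)$.*

*Proof.* The error is the average over $i,j$ of $H_{ij}-H^{(1)}(Z_i)-H^{(2)}(Z_j)+EH_{12}$. For $i\ne j$ this term has variance at most $\sigma^2$, and it has mean zero given either $Z_i$ or $Z_j$. Terms from different unordered pairs are therefore uncorrelated, and the off-diagonal sum is $O_p(n\sigma)$. The diagonal sum has mean absolute value at most $n(E|H_{11}|+3\sigma)$. The last claim follows from Chebyshev's inequality. ∎

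Write $F_h\simeq F$ at $s$ if $|F_h(s)-F(s)|+h|\nabla F_h(s)-\nabla F(s)|\le Ch^q$.

**Lemma 2.** *Suppose that on the window $\{t:|t-s|\le h\}$, the function $F$ has bounded derivatives up to order $q$ and the bounded function $\tilde F$ equals $F+O(h^q)$. Then $\int K_h\{\pm(t-\cdot)\}\tilde F(t)\,dt\simeq F$ at $s$.*

*Proof.* On the window, $\tilde F$ is within $O(h^q)$ of the Taylor polynomial of $F$ at $s$ of degree $q-1$. The kernel reproduces this polynomial, and hence its gradient. The rest contributes $O(h^q)\int|K_h|$ to the value and $O(h^q)\int|\nabla K_h|$ to the gradient. ∎

**Lemma 3.**

*(a) At points of $\mathcal S$ farther than $h$ from the boundary, $l_h\simeq l$ and $w_h\simeq w$. On all of $\mathcal S$, $l_h\ge c$.*

*(b) If $s,t\in\mathcal S$ and $|s-t|\le h$, then $|w_h(s)-w(t)|\le Ch$.*

*(c) Both $E\{Aw_h(S)\}-1$ and $\mu_h-\bar\mu$ are $O(h^q+h\epsilon)$.*

*Proof.* For (a), apply Lemma 2 to $f$ and $l$ and take the quotient, using $l\ge c$. Condition (v) gives the lower bound near the boundary.

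For (b), use that $w$ is Lipschitz on $\mathcal S$ and that
$$
w_h(s)-w(s)=l_h(s)^{-1}\int_{\mathcal S}K_h(t-s)\{w(t)-w(s)\}\,l(t)\,dt. \tag{4}
$$

Parts (a) and (b) give $E|w_h(S)-w(S)|=O(h^q+h\epsilon)$. Part (c) follows because, with all functions evaluated at $S$, we have $E(Aw)=1$ and
$$
\mu_h-\bar\mu=E\{\pi(m-\bar\mu)(w_h-w)\}/E(Aw_h). \tag{5}
$$
∎

### Expansion of the Weighted Sums

Put $R=A(Y-\mu_h)$. Then $E\{Rw_h(S)\}=0$ and $\hat\mu-\mu_h=E_n(R\hat w)/E_n(A\hat w)$. Define
$$
a_h(t)=E\Big\{K_h(t-S)\frac{R}{l_h(S)}\Big\},\qquad
b_h(t)=E\Big\{K_h(t-S)\frac{Rw_h(S)}{l_h(S)}\Big\},
$$
$$
\psi_h(s)=Rw_h(s)+a_h(s)-Ab_h(s),\qquad G_h=E\{X\nabla\psi_h(S)^\top\}.
$$
The gradient is in $s$, with $R$ and $A$ held fixed.

**Lemma 4.** *We have $E\psi_h(S)=0$, $\ E_n(A\hat w)=E\{Aw_h(S)\}+O_p(\tau)$, and*
$$
E_n(R\hat w)=E_n\psi_h(S)+\langle\delta,G_h\rangle+O_p(\tau^2).
$$

*Proof. Step 1: the kernel sums.* Let
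$$
K_{ij}=K_h(S_j-S_i),\qquad \dot K_{ij}=(X_j-X_i)\nabla K_h(S_j-S_i)^\top,\qquad J_{ij}=h^{-2}I(|S_j-S_i|\le2h).
$$
Let $\eta=\max_{i,j}|\delta^\top(X_j-X_i)|/h=O_p(\tau)$. With probability tending to one, $\eta\le1$. Then $\hat K_{ij}$, $K_{ij}$ and $\dot K_{ij}$ all vanish when $J_{ij}=0$, and condition (i) gives
$$
|\hat K_{ij}-K_{ij}|\le C\eta J_{ij},\qquad
|\hat K_{ij}-K_{ij}-\langle\delta,\dot K_{ij}\rangle|\le C\eta^2J_{ij}. \tag{6}
$$

Let $L_{ij}$ be any of $K_{ij}$, $A_jK_{ij}$ and $J_{ij}$. Given $Z_i$, the terms with $j\ne i$ are independent, bounded by $Ch^{-2}$, and have second moment at most $Ch^{-2}$. Their common conditional mean $\bar L_i$ is bounded. The term $j=i$ contributes $O(\tau^2)$ to $n^{-1}\sum_jL_{ij}$. Hence $D_i=n^{-1}\sum_jL_{ij}-\bar L_i$ satisfies $E(D_i^2\mid Z_i)\le C\tau^2$. For each fixed $x>0$, Bernstein's inequality and (iv) give
$$
P\big(\max_i|D_i|>x\big)\le2n\exp(-c_xnh^2)\to0 .
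$$

In particular, $\max_in^{-1}\sum_jJ_{ij}=O_p(1)$. Let $e_i=|\hat f_i-f_h(S_i)|+|\hat l_i-l_h(S_i)|$. By (6), $e_i$ is at most the sum of two terms of the form $|D_i|$ and an $O_p(\tau)$ term that does not depend on $i$. Thus
$$
\max_ie_i=o_p(1),\qquad E_n\{(1+|R|)e^2\}=O_p(\tau^2). \tag{7}
$$

*Step 2: linearization.* By (7) and Lemma 3(a), $\min_i\hat l_i\ge c$ with probability tending to one. On that event, since $\hat f_i-w_h(S_i)\hat l_i=O(e_i)$,
$$
\hat w_i-w_h(S_i)=\frac{\hat f_i-w_h(S_i)\hat l_i}{\hat l_i}
=\frac{\hat f_i-w_h(S_i)\hat l_i}{l_h(S_i)}+O(e_i^2).
$$
In particular $\hat w_i-w_h(S_i)=O(e_i)$, so (7) and Chebyshev's inequality give the claim about $E_n(A\hat w)$.

Put $Q_{ij}=R_i\{1-A_jw_h(S_i)\}/l_h(S_i)$, so that $|Q_{ij}|\le C|R_i|$. Multiply the last display by $R_i$, average over $i$, and use (7) and the second bound in (6). This gives
$$
E_n(R\hat w)=E_n\{Rw_h(S)\}+n^{-2}\sum_{i,j}K_{ij}Q_{ij}
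+\Big\langle\delta,\ n^{-2}\sum_{i,j}\dot K_{ij}Q_{ij}\Big\rangle+O_p(\tau^2). \tag{8}
$$

*Step 3: projection.* For $i\ne j$, the identity $f_h=w_hl_h$ and the definitions of $a_h,b_h$ give
$$
E(K_{ij}Q_{ij}\mid Z_i)=0,\qquad E(K_{ij}Q_{ij}\mid Z_j)=a_h(S_j)-A_jb_h(S_j).
$$
It follows that $E\psi_h(S)=0$. Since $|K_{ij}Q_{ij}|\le Ch^{-2}|R_i|$, Lemma 1 shows that the first two terms on the right of (8) sum to $E_n\psi_h(S)+O_p(\tau^2)$.

In the same way, using $\nabla w_h=(\nabla f_h-w_h\nabla l_h)/l_h$,
$$
\begin{aligned}
E\{\nabla K_h(S_j-S_i)Q_{ij}\mid Z_i\}&=-R_i\nabla w_h(S_i),\\
E\{\nabla K_h(S_j-S_i)Q_{ij}\mid Z_j\}&=\nabla a_h(S_j)-A_j\nabla b_h(S_j).
\end{aligned}
$$
Apply the first identity to the $X_i$ part of $\dot K_{ij}$ and the second to the $X_j$ part. The result is $E(\dot K_{ij}Q_{ij})=G_h$.

Finally, $\dot K_{ii}=0$, and $|\dot K_{ij}Q_{ij}|\le Ch^{-1}J_{ij}|R_i|$ has second moment $O(h^{-4})$. By Lemma 1, the last double average in (8) is $G_h+O_p(n^{-1/2}h^{-2})$. Its error, multiplied by $\delta$, is $O_p(\tau^2)$. ∎

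### Main Results

It remains to let $h\to0$ in $\psi_h$. Put $\tilde m=m-\mu_h$ and
$$
\psi(s)=Rw(s)+\tilde m(s)-A\tilde m(s)w(s)=Aw(s)\{Y-m(s)\}+m(s)-\mu_h .
$$
Let $d=\psi_h-\psi$. Since $\psi(S)-\varphi$ is constant and both $\psi_h(S)$ and $\varphi$ are centered,
$$
\psi_h(S)-\varphi=d(S)-Ed(S). \tag{9}
$$

*Away from the boundary.* Since $E(R\mid S)=\pi(S)\tilde m(S)$, the functions $a_h$ and $b_h$ are the convolutions of $K_h$ with $\tilde m\,l/l_h$ and $\tilde mw_h\,l/l_h$ on $\mathcal S$. By Lemmas 3(a) and 2, we have $w_h\simeq w$, $a_h\simeq\tilde m$ and $b_h\simeq\tilde mw$ on $\mathcal S\setminus\mathcal B$. Therefore
$$
|d(S)|+h|\nabla d(S)|\le C(1+|R|)h^q\qquad(S\notin\mathcal B). \tag{10}
$$

*Near the boundary.* The functions $a_h$, $b_h$ and $h\nabla b_h$ are bounded. By Lemma 3(b), the following two are also bounded on $\mathcal S$:
$$
\begin{aligned}
\nabla w_h(s)&=-l_h(s)^{-1}\int_{\mathcal S}\nabla K_h(t-s)\{w(t)-w_h(s)\}\,l(t)\,dt,\\
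\nabla a_h(t)-\pi(t)\nabla b_h(t)&=\pi(t)\int_{\mathcal S}\nabla K_h(t-s)\{w(t)-w_h(s)\}\frac{\tilde m(s)l(s)}{l_h(s)}\,ds.
\end{aligned}
$$
Consequently,
$$
|d(S)|\le C(1+h|R|),\qquad
\big|\nabla d(S)+\{A-\pi(S)\}\nabla b_h(S)\big|\le C(1+|R|)\qquad(S\in\mathcal B). \tag{11}
$$
If $\mathcal B$ is nonempty, condition (v) at a boundary point gives $c\le l_h\le Ch^{-2}\epsilon$, so $h^2\le C\epsilon$.

*The expansion.* With all functions evaluated at $S$, define
$$
G=E\Big[X\big\{A(Y-m)\nabla w+(1-Aw)\nabla m-I(S\in\mathcal B)(A-\pi)\nabla b_h\big\}^\top\Big]. \tag{12}
$$
The first two terms in braces add up to $\nabla\psi(S)$. The third contributes $O(\epsilon/h)$, so $G$ is bounded. Let $u$ be the first column of $G$ restricted to $\mathcal A_\alpha$, and $v$ the second column restricted to $\mathcal A_\beta$.

By (10), (11) and the Cauchy–Schwarz inequality,
$$
Ed(S)^2\le C(h^{2q}+\epsilon),\qquad |G_h-G|\le C(h^{q-1}+\epsilon^{1/2}).
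$$
Together with (9), Lemma 4 now gives
$$
n^{1/2}E_n(R\hat w)=n^{1/2}E_n\varphi+n^{1/2}\langle\delta,G\rangle+O_p\big(n^{-1/2}h^{-2}+h^{q-1}+\epsilon^{1/2}\big).
$$
The two leading terms are $O_p(1)$. By Lemmas 3(c) and 4, $E_n(A\hat w)=1+O_p(\tau+h^q+h\epsilon)$, so dividing by it does not change the order of the remainder. The right side is therefore also an expansion of $n^{1/2}(\hat\mu-\mu_h)$.

Add $n^{1/2}(\mu_h-\bar\mu)$, substitute (2) for $n^{1/2}\delta$, and note that $h^{q-1}=\tau\,n^{1/2}h^q\le n^{1/2}h^q$. This proves (3). The bound on $\mu_h-\bar\mu$ is Lemma 3(c).

*Correct working models.* Under $\mathcal M_\pi$ we have $E(A\mid X)=\pi(S)$, so the second and third terms of (12) have mean zero given $X$. Moreover, $w(s)$ depends only on $s_1$, so the second column of the first term vanishes. Hence $v=0$. If $\mathcal M_\mu$ also holds, then $E[A\{Y-m(S)\}\mid X]=0$, so $G=0$ and $u=0$. ∎

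## Appendix C: Proof of Proposition 1

Let $X$ have density $(2+x_1x_2)/8$ on $[-1,1]^2$, and let $P(T=1\mid X)=1/(1+e^{-X_1})$. Let $Y^{(0)}=Y^{(1)}$ equal $X_2$ plus independent standard normal noise. The logistic and linear working models are both correct, with $S=X$, $m(s)=s_2$ and $\bar\mu=\Delta=0$. The oracle property holds by Appendix D, for instance with maximum likelihood initial estimates, $\gamma=1$ and $\lambda=n^{-3/4}$.

Take the fourth-order kernel $K(z)=\kappa(z_1)\kappa(z_2)$, where
$$
\kappa(z)=\tfrac{105}{64}(1-z^2)^2(1-3z^2)\,I(|z|\le1).
$$
For $t\ge0$ put
$$
\kappa_0(t)=\int_{-\infty}^t\kappa(z)\,dz,\qquad
\kappa_1(t)=\int_t^\infty z\kappa(z)\,dz=\tfrac{35}{512}(1-t^2)^3(1-9t^2)\,I(t\le1).
$$
The function $\kappa_0$ increases from $1/2$ on $[0,3^{-1/2}]$ and then decreases to $1$, and $\kappa_0(1/3)=0.954\ldots<1$. So on $(0,1)$, both $\kappa_1(t)$ and $1/\kappa_0(t)-1/\kappa_0(1/3)$ have the sign of $1/3-t$. Since $\int_0^1\kappa_1=\int_0^1z^2\kappa(z)\,dz=0$,
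$$
\Gamma:=\int_0^1\frac{\kappa_1(t)}{\kappa_0(t)}\,dt
=\int_0^1\kappa_1(t)\Big\{\frac1{\kappa_0(t)}-\frac1{\kappa_0(1/3)}\Big\}\,dt>0 .
$$

For $s\in\mathcal S$ let $t_j=(1-|s_j|)/h$. Then $l_h(s)=l(s)\kappa_0(t_1)\kappa_0(t_2)+O(h)$, so condition (v) holds. The other conditions, ours and those of Cheng et al., are immediate. A first-order expansion in (4) gives
$$
w_h(s)-w(s)=-h\,\operatorname{sgn}(s_1)\,\partial_1w(s)\,\frac{\kappa_1(t_1)}{\kappa_0(t_1)}+O\{h^2I(s\in\mathcal B)+h^4\},
$$
where Lemma 3(a) is used outside $\mathcal B$.

Insert this in (5). We have $\int s_2f(s)\,ds_2=s_1/12$ and $\pi\,\partial_1w=\mp(1-\pi)$, with the upper sign for $k=1$. The values of $\pi$ at $s_1=1$ and $s_1=-1$ sum to one. Hence
$$
\mu_h-\bar\mu=\pm\frac h{12}\int_{-1}^1|s_1|(1-\pi)\frac{\kappa_1(t_1)}{\kappa_0(t_1)}\,ds_1+O(h^3)
=\pm\frac{\Gamma h^2}{12}+O(h^3).
$$
For $h=n^{-1/6}$, Theorem 1 gives $n^{1/2}(\hat\Delta-\Delta)=\Gamma n^{1/6}/6+O_p(1)$. ∎

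## Appendix D: The Oracle Property

For completeness we verify (2) by the usual argument from the optimality conditions (Zou, 2006; Wainwright, 2009).

Let $\vartheta$ be the full coefficient vector of either working model. Let $W$ be its design vector, which has $O(p)$ bounded entries, and let $V$ be its response, $T$ or $Y$. The adaptive LASSO maximizes
$$
E_n\ell(\vartheta^\top W,V)-\lambda\sum_j|\vartheta_j|/|\tilde\vartheta_j|^\gamma ,
$$
where $\gamma>0$, $\tilde\vartheta$ is an initial estimate, and the sum omits the intercept. Primes denote derivatives of $\ell$ in its first argument.

**Lemma 5.** *The oracle property holds with $\rho_n=n^{1/2}\lambda+n^{-1/2}$ under the following conditions.*

*(a) For the first argument in any compact interval, $\ell''\le-c$ and $|\ell'|+|\ell''|+|\ell'''|\le C(1+|V|)$.*

*(b) The eigenvalues of $E_n(WW^\top)$ are at least $c$, with probability tending to one.*

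*(c) The least false parameter $\bar\vartheta$ is bounded and has a bounded number of nonzero entries, and its nonzero penalized entries are bounded away from zero.*

*(d) $|\tilde\vartheta-\bar\vartheta|=O_p\{(p/n)^{1/2}\}$, $\ n^{1/2}\lambda\to0$ and $\lambda(n/p)^{(1+\gamma)/2}\to\infty$.*

The tuning in (d) is that of Cheng et al., with $p$ in place of $n^\nu$.

*Proof.* Let $\mathcal J$ consist of the intercept and the support of $\bar\vartheta$. The score $U=W\ell'(\bar\vartheta^\top W,V)$ has mean zero. Restrict the objective to vectors supported on $\mathcal J$ in a small fixed ball about $\bar\vartheta$. There the penalty is linear, with gradient $O_p(\lambda)$. With probability tending to one the restricted objective is uniformly strongly concave, and its gradient at $\bar\vartheta$ is $O_p(n^{-1/2})$. It therefore has a stationary point $\check\vartheta=\bar\vartheta+O_p(n^{-1/2})$. Expanding the stationarity equation gives
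$$
n^{1/2}(\check\vartheta-\bar\vartheta)_{\mathcal J}=n^{1/2}\mathcal I^{-1}E_nU_{\mathcal J}+O_p(\rho_n),\qquad
\mathcal I=-E\{W_{\mathcal J}W_{\mathcal J}^\top\ell''(\bar\vartheta^\top W,V)\}.
$$

By Chebyshev's inequality, $|E_nU|=O_p\{(p/n)^{1/2}\}$. Moving from $\bar\vartheta$ to $\check\vartheta$ changes the coordinates of the sample score by $O_p(n^{-1/2})$, uniformly. So for $j\notin\mathcal J$, the ratio of the $j$th score at $\check\vartheta$ to its penalty weight $\lambda/|\tilde\vartheta_j|^\gamma$ is
$$
O_p\{\lambda^{-1}(p/n)^{(1+\gamma)/2}\}=o_p(1),
$$
uniformly in $j$. With probability tending to one, $\check\vartheta$ thus satisfies the optimality conditions of the full problem. That problem is strictly concave by (a) and (b), so $\check\vartheta$ is its unique solution. ∎
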